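# A Short Proof of the Minimax Rate of BlockShrink

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai (1996) showed that, in equispaced Gaussian regression, the BlockShrink estimator built on periodized Coiflets of order $D$ has risk $O(n^{-2\alpha/(1+2\alpha)})$ over the Hall–Kerkyacharian–Picard classes, for every $0<\alpha\le D$. We give a short, self-contained proof with the original block length, threshold and range of parameters. The functions are taken to be periodic, as the original argument implicitly requires, or else uniformly bounded.

One application of Jensen's inequality replaces the chi-square tail bounds, truncated moments and case distinctions of earlier proofs. One geometric sum, used twice, then gives the rate. For bounded, right-continuous wavelets, the same two tools yield the adaptive pointwise rate over periodic Hölder classes.

**Keywords:** Block Thresholding; Jensen's Inequality; Minimax Rate; Nonparametric Regression; Wavelets.

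**AMS Subject Classification:** Primary 62G08, Secondary 62G20.

## 1 Introduction

Suppose that we observe

$$y_i=f(x_i)+\epsilon z_i,\qquad x_i=i/n,\quad i=1,\dots,n=2^J, \tag{1}$$

where the $z_i$ are independent standard normal variables and $\epsilon>0$ is known. The aim is to recover $f$ with small mean squared error without knowing its smoothness.

The term-by-term wavelet thresholding of Donoho and Johnstone [9] does this at the cost of a logarithmic factor. Treating coefficients in groups can remove that factor. The idea goes back to Efroimovich [10] and to Kerkyacharian, Picard and Tribouley [13]. Hall, Kerkyacharian and Picard [11], [12] made the groups local, and introduced the function classes used below.

Cai [4] proposed *BlockShrink*, which keeps a block of $L=\lfloor\log n\rfloor$ coefficients when its energy exceeds $5L$ times the noise variance. His main result ([4], Theorem 2) is that this rule attains the exact rate over those classes. He later organized the theory around block oracle inequalities, for a James–Stein rule in [5] and for the keep-or-kill rule in [6]. The latter is the closest earlier work to ours. There are also general theorems for sufficiently large thresholds, such as Chesneau's [7], but the specific constant 5 needs a finer argument.

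This paper gives a simpler proof of Cai's theorem. Apart from the usual consequence of vanishing moments, which we also prove, it has two ingredients:

1. For a block $X\sim N(\mu,I)$ and its thresholded version $H(X)$, Jensen's inequality gives
$$E|H(X)|^2\le 30\log\bigl(1+e^{2|\mu|^2-L}\bigr).$$
This holds for every $\mu$, so the block oracle inequality follows with no distinction between weak and strong signals.

2. The oracle bound is subadditive in the energy of the block. Sampling error, smooth part and irregular part are therefore summed separately, and the blocks need not be classified.

Sections 2 to 4 fix the wavelets, the estimator and the function classes. Section 5 states the results, and Section 6 compares the argument with its predecessors. Section 7 contains the proofs.

## 2 Wavelets

Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and wavelet. They are Coiflets of order $D$, written $\{\phi,\psi\}\in W(D)$, if

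$$\int P\phi=P(0),\qquad \int P\psi=0\qquad\text{for all polynomials $P$ of degree less than $D$.} \tag{2}$$

Throughout, both functions vanish outside $[-m,N-m]$, for integers $0\le m\le N$. The statement in [4] has $m=0$. Allowing a shift costs nothing and admits the usual Coiflets, whose supports extend on both sides of the origin.

Let $\phi_{jk}$ and $\psi_{jk}$ be the 1-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$, with $k$ read modulo $2^j$. We use one standard fact ([8], Section 9.3): for each $j\ge0$, the $\phi_{jk}$ together with the $\psi_{j'k}$, $j'\ge j$, form an orthonormal basis of $L_2[0,1]$. Hence $\{\phi_{Jk}\}$ and $\{\phi_{j_0k}\}\cup\{\psi_{jk}:j_0\le j<J\}$ are orthonormal bases of the same space $V_J$. The discrete wavelet transform $W$ is the orthogonal change of coordinates from the first to the second.

The coefficients of a 1-periodic function $f$ are

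$$\begin{aligned}
\xi_{jk}&=\langle f,\phi_{jk}\rangle=2^{-j/2}\int f(2^{-j}(k+t))\,\phi(t)\,dt,\\
\theta_{jk}&=\langle f,\psi_{jk}\rangle=2^{-j/2}\int f(2^{-j}(k+t))\,\psi(t)\,dt.
\end{aligned} \tag{3}$$

We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $|\cdot|$ for the Euclidean norm, and $a\wedge b$ for $\min(a,b)$.

## 3 The BlockShrink Procedure

Fix $j_0\ge1$, let $J>j_0$, and put $\sigma^2=\epsilon^2/n$ and $L=\lfloor\log n\rfloor$. Denote the entries of $Wn^{-1/2}(y_i)$ by $\tilde\xi_{j_0k}$ and $\tilde\theta_{jk}$. Cut each level $j_0\le j<J$ into consecutive blocks $B$ of $L$ indices, the last one possibly shorter. A subscript $B$ denotes the corresponding subvector. With

$$H(x)=x\,I(|x|^2>5L\sigma^2),\qquad \hat\theta_B=H(\tilde\theta_B),$$

Cai's estimator is

$$\hat f_n^*=\sum_k\tilde\xi_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_k\hat\theta_{jk}\psi_{jk}. \tag{4}$$

The estimates $\widehat{f(x_i)}$ at the sample points are obtained by applying $n^{1/2}W'$ to its coefficients.

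Define

$$f_n=\sum_{i=1}^n n^{-1/2}f(x_i)\phi_{Ji},\qquad \mu_{jk}=\langle f_n,\psi_{jk}\rangle .$$

Since $W$ is orthogonal, the empirical coefficients are those of $f_n$ plus independent $N(0,\sigma^2)$ errors. In particular $\tilde\theta_B\sim N(\mu_B,\sigma^2I)$, and

$$\frac1n\sum_{i=1}^nE\bigl(\widehat{f(x_i)}-f(x_i)\bigr)^2=E\|\hat f_n^*-f_n\|^2=2^{j_0}\sigma^2+\sum_BE|H(\tilde\theta_B)-\mu_B|^2. \tag{5}$$

## 4 The Function Classes $\mathcal F$

The following classes come from [12] and [4]. Their members have smoothness $\alpha$, except on a few intervals at each scale.

**Definition 1** *Let $0\le\alpha_1<\alpha\le D$, $0\le\gamma<\frac{1+2\alpha_1}{1+2\alpha}$ and $M_1,M_2,M_3,\nu\ge0$. A measurable 1-periodic function $f$ belongs to $\mathcal F=\mathcal F(\alpha_1,\alpha,\gamma,M_1,M_2,M_3,D,\nu)$ if, for every $j\ge j_0$, there is a set $A_j$ of at most $M_32^{j\gamma}$ residues modulo $2^j$ with the following property. For each $k$, some polynomial $P$ of degree less than $D$ satisfies, throughout $I_{jk}=[2^{-j}k,2^{-j}(k+\nu)]$,*

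$$|f-P|\le\begin{cases}M_12^{-j\alpha_1},&k\in A_j,\\ M_22^{-j\alpha},&k\notin A_j.\end{cases}$$

The definition in [4] also asks that $P(2^{-j}k)=f(2^{-j}k)$. We do not need this, and omitting it can only enlarge the class. Periodicity is implicit in [4], whose coefficient bounds are applied to wavelets that wrap around the boundary. Remark 1 below treats nonperiodic functions.

Let $\Lambda^\alpha(M)$ be the class of 1-periodic functions with $|f^{(p)}(x)-f^{(p)}(y)|\le M|x-y|^{\alpha-p}$, where $p$ is the largest integer less than $\alpha$. By Taylor's theorem, its members satisfy Definition 1 with $M_2=M\nu^\alpha$ and every $A_j$ empty.

The condition on $\gamma$ says exactly that

$$r_1:=1-\frac{\gamma}{1+2\alpha_1}\;>\;r:=\frac{2\alpha}{1+2\alpha}. \tag{6}$$

Put $u_j=2^{-j(1+2\alpha)}$ and $v_j=2^{-j(1+2\alpha_1)}$. Constants $C$ may depend on $\epsilon$, $j_0$, the wavelets and the parameters of the class, but never on $n$ or $f$. The next lemma is the familiar consequence of (2). It is proved in Section 7.

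**Lemma 1** *Let $\{\phi,\psi\}\in W(D)$, $\nu\ge N$ and $f\in\mathcal F$. Then for all $j\ge j_0$ and all $k$,*

$$\theta_{jk}^2+\bigl(\xi_{jk}-2^{-j/2}f(2^{-j}k)\bigr)^2\le C\bigl(u_j+v_jI(k-m\in A_j)\bigr). \tag{7}$$

*Moreover,*

$$\|f_n-f\|^2\le Cn^{-r}. \tag{8}$$

## 5 Optimality Of The BlockShrink Procedure

### 5.1 Global Estimation

**Theorem 1 (Cai [4])** *Let $\{\phi,\psi\}\in W(D)$ be supported as in Section 2. For every class $\mathcal F$ of Definition 1 with $0<\alpha\le D$ and $\nu\ge N$, and every $n=2^J>2^{j_0}$,*

$$\sup_{f\in\mathcal F}E\|\hat f_n^*-f\|^2\le Cn^{-\frac{2\alpha}{1+2\alpha}} \tag{9}$$

*and*

$$\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^nE\bigl(\widehat{f(x_i)}-f(x_i)\bigr)^2\le Cn^{-\frac{2\alpha}{1+2\alpha}}. \tag{10}$$

Inequality (9) is Theorem 2 of [4]. Its restriction to $\Lambda^\alpha(M)$ is Theorem 3 there, and (10) is Theorem 4. When $M_2>0$ the class contains a Hölder ball, so the rate matches the classical minimax lower bound.

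**Remark 1** (*Nonperiodic functions*): Theorem 1 also holds for measurable functions on $[0,1]$ that satisfy the approximation condition only on the intervals $I_{jk}\subset(0,1)$, provided that $|f|\le M_0$. The constant then depends on $M_0$ as well. For $D\ge2$ and continuous wavelets, (9) is false if periodicity and the bound are both dropped.

**Remark 2** (*Other thresholds*): In Theorem 1, the threshold constant 5 may be replaced by any $\lambda>1$ with $\lambda-\log\lambda>1+2r$, with $C$ depending on $\lambda$. For every $\alpha\le D$ this includes the constant $4.50524\ldots$ of Cai's later work, which solves $\lambda-\log\lambda=3$.

### 5.2 Estimation At A Point

The same tools give Theorem 5 of [4]. Here we assume a little regularity of the wavelets, so that point values of wavelet series are meaningful.

**Theorem 2 (Cai [4])** *Let $\{\phi,\psi\}\in W(D)$ be bounded and right-continuous, and let $0<\alpha\le D$. Then, over the periodic Hölder class and for every $x_0\in[0,1]$,*

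$$\sup_{f\in\Lambda^\alpha(M)}E\bigl(\hat f_n^*(x_0)-f(x_0)\bigr)^2\le C\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2\alpha}{1+2\alpha}}. \tag{11}$$

Lepski [15] and Brown and Low [3] showed that the logarithm is unavoidable when $\alpha$ is unknown.

## 6 Comparison With Earlier Proofs

The proof in [4] treats wrongly kept and wrongly discarded blocks separately. It uses two inclusions between events, a chi-square tail bound and a bound on a truncated chi-square moment. It then introduces three families of blocks and two cutoff levels, and splits the risk into eight sums, three of which are split again.

The proof in [6], the simplest earlier one known to us, collects the probability into a one-block inequality of the form (13) below. That inequality still rests on chi-square tail estimates and on cases according to the size of the signal. The sum over blocks is still divided by type of block and range of levels. (We describe the proof in [6] from memory.)

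Block inequalities can also be obtained by splitting according to the size of the noise, which does not require normality. See Brown, Cai and Zhou ([2], Lemma 6) and, for block soft thresholding, Klopp and Noskov ([14], Lemma C.1). This leaves the event of large noise to be estimated. For the constant 5 there is little room: the noise exceeds half the threshold in norm with probability $P(\chi_L^2>5L/4)$, which decays only like $n^{-0.013\ldots}$. That route therefore needs a finer split and, again, a sharp truncated moment.

The proof below estimates no tail probability or truncated moment. Beyond second moments, it uses a single Gaussian integral. All blocks are bounded by the same formula, and the only division of levels is the one inside the elementary sum (14).

The block oracle inequality itself is due to Cai [5], [6]. Lemma 1, the sum (14), subadditivity of the minimum and the crude bound $12L\sigma^2$ are standard. Applying Jensen's inequality to an exponential is the usual way to bound the expected maximum of Gaussian variables ([1], Section 2.5). Our contribution is its application to the thresholded energy in (12), which we have not seen elsewhere, and the short proof that results.

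## 7 Proofs

### 7.1 Proof of Theorem 1

We use the following lemma, whose proof comes right after that of the theorem.

**Lemma 2** *Let $X\sim N(\mu,\sigma^2I_\ell)$ with $\ell\le L$. Then*

$$E|H(X)|^2\le30\sigma^2\log\bigl(1+e^{2|\mu|^2/\sigma^2-L}\bigr), \tag{12}$$

$$E|H(X)-\mu|^2\le\bigl(122|\mu|^2\wedge12L\sigma^2\bigr)+60\sigma^2e^{-L}. \tag{13}$$

We also use that, for $0<g<s$ and $t>0$,

$$\sum_{j\ge0}2^{jg}\,(2^{-js}\wedge t)\le C_{g,s}\,t^{1-g/s}. \tag{14}$$

Indeed, as a function of real $j$, the summand equals $t^{1-g/s}$ where $2^{-js}=t$, and it decays geometrically on both sides of that point.

Increasing $\gamma$ enlarges $\mathcal F$, so we may assume $\gamma>0$. There are at most $n$ blocks, and $e^{-L}\le e/n$. Hence (5) and (13) give

$$E\|\hat f_n^*-f_n\|^2\le\frac Cn+C\sum_B\Bigl(|\mu_B|^2\wedge\frac Ln\Bigr). \tag{15}$$

For a block $B$ at level $j$, let $q_B$ be the number of its indices $k$ with $k-m\in A_j$. By (7),

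$$|\mu_B|^2\le2|\mu_B-\theta_B|^2+CLu_j+Cq_Bv_j.$$

The map $x\mapsto x\wedge(L/n)$ is nondecreasing and subadditive on $[0,\infty)$, so

$$|\mu_B|^2\wedge\frac Ln\le2|\mu_B-\theta_B|^2+CL\Bigl(u_j\wedge\frac1n\Bigr)+Cq_B\Bigl(v_j\wedge\frac Ln\Bigr).$$

Level $j$ has at most $2^j/L+1$ blocks, and their $q_B$ add up to at most $M_32^{j\gamma}$. Summing, with Bessel's inequality for the first term, and then applying (8) and (14), we get

$$\begin{aligned}
\sum_B\Bigl(|\mu_B|^2\wedge\frac Ln\Bigr)
&\le2\|f_n-f\|^2+\frac{CJL}{n}+C\sum_j2^j\Bigl(u_j\wedge\frac1n\Bigr)+C\sum_j2^{j\gamma}\Bigl(v_j\wedge\frac Ln\Bigr)\\
&\le C\Bigl(n^{-r}+\frac{JL}n+n^{-r}+\Bigl(\frac Ln\Bigr)^{r_1}\Bigr).
\end{aligned}$$

Since $r<1$ and $r<r_1$, this is at most $Cn^{-r}$. Now (15) and (5) give (10), and (9) follows from (8) and the triangle inequality. ∎

**Proof of Lemma 2:** By scaling, take $\sigma=1$. For every $x$,

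$$e^{|H(x)|^2/30}\le1+e^{2|x|^2/5-11L/6}. \tag{16}$$

Indeed, the left side is 1 unless $|x|^2>5L$, and in that case $(\frac25-\frac1{30})|x|^2>\frac{11}6L$. Completing the square gives

$$Ee^{2|X|^2/5}=5^{\ell/2}e^{2|\mu|^2}\le e^{5L/6+2|\mu|^2},$$

because $\log5<5/3$. By Jensen's inequality and (16),

$$e^{E|H(X)|^2/30}\le1+e^{2|\mu|^2-L},$$

which is (12).

For $a\ge0$ we have $\log(1+e^{a-L})\le a+e^{-L}$. Therefore

$$E|H(X)-\mu|^2\le2|\mu|^2+2E|H(X)|^2\le122|\mu|^2+60e^{-L}.$$

Also $|H(x)-x|^2\le5L$ for every $x$, so

$$E|H(X)-\mu|^2\le10L+2E|X-\mu|^2\le12L.$$

These two bounds give (13). ∎

**Proof of Lemma 1:** The interval $I_{j,k-m}$ contains $2^{-j}(k+t)$ for all $t\in[-m,N-m]$, including $t=0$. Let $P$ be its polynomial from Definition 1, and put $h(t)=(f-P)(2^{-j}(k+t))$. By (2) and (3),

$$\theta_{jk}=2^{-j/2}\int h\psi,\qquad \xi_{jk}-2^{-j/2}f(2^{-j}k)=2^{-j/2}\Bigl(\int h\phi-h(0)\Bigr).$$

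The bound on $|f-P|$ gives (7).

Summed over $k$, the right side of (7) is at most

$$C\bigl(2^{-2j\alpha}+2^{-j(1+2\alpha_1)r_1}\bigr)\le C2^{-jr}.$$

Apply Parseval's identity to

$$f-f_n=\sum_k\bigl(\xi_{Jk}-n^{-1/2}f(k/n)\bigr)\phi_{Jk}+\sum_{j\ge J}\sum_k\theta_{jk}\psi_{jk}. \tag{17}$$

It yields $\|f-f_n\|^2\le C\sum_{j\ge J}2^{-jr}\le Cn^{-r}$. ∎

This completes the proof of the main theorem. The rest of the section proves the supplementary statements.

### 7.2 Proof of Theorem 2

Here (7) holds with every $A_j$ empty. Since the wavelets are bounded and compactly supported,

$$\sum_k\bigl(|\phi_{jk}(x)|+|\psi_{jk}(x)|\bigr)\le C2^{j/2}. \tag{18}$$

By (7) and (18), the series (17) converges uniformly and is bounded by $Cn^{-\alpha}$. Both sides of (17) are right-continuous, so they agree everywhere, and $\sup|f-f_n|\le Cn^{-\alpha}$. Hence $|\mu_{jk}-\theta_{jk}|\le Cn^{-\alpha}2^{-j/2}$. It follows that $\mu_{jk}^2\le C_0u_j$ for $j_0\le j<J$, with a constant $C_0$.

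We claim that

$$E(\hat\theta_{jk}-\mu_{jk})^2\le C\Bigl(u_j\wedge\frac Ln\Bigr)+Cn^{-1-r}. \tag{19}$$

By (13) the left side is at most $CL/n$, so it suffices to bound it by $Cu_j+Cn^{-1-r}$.

- Suppose $2C_0u_j>(1-r)\sigma^2$. The error is either $-\mu_{jk}$ or $\tilde\theta_{jk}-\mu_{jk}$, so its mean square is at most $\mu_{jk}^2+\sigma^2\le Cu_j$.
- Otherwise, the block containing $(j,k)$ has $2|\mu_B|^2/\sigma^2\le(1-r)L$. Then (12) gives $E\hat\theta_{jk}^2\le30\sigma^2e^{-rL}\le Cn^{-1-r}$, and the mean square error is at most $2C_0u_j+Cn^{-1-r}$.

This proves (19). By Minkowski's inequality, (18) and (19),

$$\bigl(E(\hat f_n^*(x_0)-f(x_0))^2\bigr)^{1/2}\le C\Bigl(n^{-\alpha}+n^{-1/2}+n^{-r/2}+\sum_j2^{j/2}\bigl(2^{-j(1/2+\alpha)}\wedge\sqrt{L/n}\bigr)\Bigr).$$

By (14), the right side is at most $C(L/n)^{r/2}$. ∎

### 7.3 Proofs of the Remarks

**Remark 1.** Extend $f$ periodically from $(0,1]$. At each level, at most $\nu+1$ of the intervals $I_{jk}$, $0\le k<2^j$, are not contained in $(0,1)$. On these take $P=0$, which gives (7) with right side $C2^{-j}$. The sum of (7) over $k$ is still at most $C2^{-jr}$, so (8) holds. At most $(\nu+1)J$ blocks are affected, and together they contribute at most $CJL/n$ to (15). The other blocks are bounded as before.

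For the negative statement, $f(x)=Kx$ satisfies the conditions on the interior intervals for every $K$. The estimator lies in the finite-dimensional space $V_J$, whose members are continuous and periodic. The distance from $f$ to $V_J$ is therefore a positive multiple of $|K|$, and the supremum of the risk is infinite. ∎

**Remark 2.** In the proof of Lemma 2, replace $2/5$ and $1/30$ by

$$\tau=\frac{\lambda-1}{2\lambda},\qquad \delta=\frac{\lambda-1-\log\lambda-2r}{2\lambda}\in(0,\tau).$$

With $\sigma=1$, inequality (16) becomes $e^{\delta|H(x)|^2}\le1+e^{\tau|x|^2-(\tau-\delta)\lambda L}$. Since $Ee^{\tau|X|^2}=\lambda^{\ell/2}e^{(\lambda-1)|\mu|^2/2}$, Jensen's inequality gives

$$E|H(X)|^2\le\delta^{-1}\log\bigl(1+e^{(\lambda-1)|\mu|^2/2-rL}\bigr).$$

Thus (13) holds with other constants and with $e^{-rL}$ in place of $e^{-L}$. The term $C/n$ in (15) becomes $Cn^{-r}$, and the rest of the proof is unchanged. ∎
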